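# Backward and Forward Inference for Interacting Independent Cascades on Trees: A Faster Algorithm and Matching Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**—Khan, Mu, Moharrami and Subramanian gave a belief-propagation (BP) algorithm for two interacting independent-cascade processes that are observed once, at an unknown time. On a tree with $n$ nodes, independent initial states and time horizon $T$, one iteration takes order $nT^5$ arithmetic operations. We lower the exponent from 5 to 2 and show that 2 is conditionally optimal.

More generally, for a fixed number $\ell$ of processes and a set $\mathcal W$ of candidate observation times, we compute the exact posterior of every node's initial state with $\tilde O(nT^{\ell-1}|\mathcal W|)$ arithmetic operations. Up to logarithms, this is a factor $T$ below the total size of the BP messages. The exact expected spread takes $\tilde O(nT^{\ell-1})$ operations. For $\ell\ge2$, under the randomized Strong Exponential Time Hypothesis (SETH), no division-free arithmetic algorithm improves either bound by a polynomial factor. The backward lower bound also holds for arbitrary algorithms that estimate one posterior to within $1/3$ from a noiseless snapshot.

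**Index Terms**—Independent Cascade, Belief Propagation, Diffusion Source Localization, Spread Estimation, Fine-Grained Complexity.

## I. Introduction

When two diseases or two rumors share a network, the order in which they reach a node affects what happens next. Exact inference must therefore treat their arrival times jointly. Khan et al. [1] do this with messages indexed by both arrival times and by the observation time. A message has order $T^3$ entries, and passing it over an edge takes order $T^5$ operations. We ask how much of this cost is necessary on forests, where their algorithm is exact.

**Why the Messages Need Not Be Written Down:** Consider two rumors travelling along a path. Each moves one edge per step until it dies out. If their arrival times are far apart, crossing an edge shifts both times and multiplies their weight by a number that depends only on which rumor came first. Most entries of a message can therefore be updated together.

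There are two obstacles. A rumor can approach a node from both sides, which appears to add a second time variable for that rumor. Side branches can also react to the exact arrival times. We show that the extra variable telescopes, and that a short branch reacts only to times that nearly coincide.

### A. Contribution

All results concern forests, independent initial states and a fixed number $\ell$ of processes. Transmission probabilities may depend on the edge.

a) We compute all initial-state posteriors with $\tilde O(nT^{\ell-1}|\mathcal W|)$ arithmetic operations, and the expected spread with $\tilde O(nT^{\ell-1})$ (Proposition 1). For one cascade and a known observation time, this is nearly linear at every horizon.

b) For $\ell\ge2$, we prove under randomized SETH that both bounds are optimal up to a factor $n^{o(1)}$ among division-free arithmetic algorithms. This holds even when $T$ is a small power of $n$. For deciding which initial states are possible, the upper and lower bounds also match in ordinary randomized running time (Propositions 1–3).

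c) For $\ell\ge2$, we prove unconditionally that order $T^\ell|\mathcal W|$ bits may have to cross a single edge (Proposition 4). The gain in a) therefore cannot come from making every message shorter.

**Table I.** Backward inference on trees, omitting factors $n^{o(1)}$.

| | $\ell=2$, $\lvert\mathcal W\rvert\approx T$ | General |
|---|---|---|
| One iteration of [1, Alg. 2], bounded degree | $nT^5$ | $nT^{2\ell}\lvert\mathcal W\rvert$ |
| Entries in its messages | $nT^3$ | $nT^{\ell}\lvert\mathcal W\rvert$ |
| Proposition 1, any degree | $nT^2$ | $nT^{\ell-1}\lvert\mathcal W\rvert$ |
| Lower bound (SETH, $\ell\ge2$) | $nT^2$ | $nT^{\ell-1}\lvert\mathcal W\rvert$ |

### B. Related Work

*1) Backward Inference:* The closest work is [1], whose model we use. It extends the BP algorithm of Altarelli et al. [2], which takes $O(|E|T)$ operations per iteration for one cascade and a known observation time. Ghio et al. [3] derive BP for a general class of models with several transition times per node. These methods all store their messages entry by entry. The difference of products in (2) below comes from [2] and [1].

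*2) Forward Inference:* Lokhov and Saad [4] give dynamic message passing for one cascade, exact on trees. Sun, Saad and Lokhov [5] obtain exact equations of cost $O(|E|T^2)$ for two collaborating susceptible-infected processes. In that model attempts are repeated, and our algorithm does not apply to it. For one cascade with no deadline or observations, the spread can be computed in linear time at bounded pathwidth [6] and bounded treewidth [7].

*3) Techniques:* We use the long-path decomposition [8]. Reusing the tallest child's table in a depth-indexed dynamic program is folklore. Range searching is used for sums with additive inequalities in [9]. Marginals are obtained by differentiation in [7], [10], [11]. Splitting the variables of a formula into blocks is the standard start of a SETH reduction [12]. The new ingredients are Claims 2 and 3 and the cascade constructions of Section V.

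### C. Notation

- $[k]=\{1,\dots,k\}$, all intervals are sets of integers, and a *box* is a product of intervals.
- $\mathbb 1[\cdot]$ is an indicator, and $\partial i$ is the set of neighbors of $i$.
- Hidden constants may depend on $\ell$. The symbol $\tilde O$ also hides a power of $\log n$ that depends on $\ell$.

### D. Organization

Section II states the problems. Section III defines our messages, and Section IV computes with them implicitly. Section V proves the lower bounds. Section VI discusses extensions and limitations, and Section VII concludes. One data structure is deferred to the Appendix.

## II. Problem Formulation

### A. Network and Diffusion Model

The network $G=(V,E)$ is a forest on $n$ nodes. Adding edges that never transmit, we take it to be a tree. The state $X_i^{(u)}\subseteq[\ell]$ is the set of processes that have infected $i$ by time $u$. The time at which process $I$ infects $i$ is $T_i^I$.

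A node $k$ with $T_k^I=u$ makes one attempt, at time $u$, on each neighbor $i$ with $I\notin X_i^{(u)}$. The attempt succeeds independently with probability $\lambda_{k\to i}^{I\to\mathcal J}$, where $\mathcal J=X_i^{(u)}$. On success, $I\in X_i^{(u+1)}$.

### B. Prior and Observation Model

As in [1, Assumption 1], the initial states are independent, with laws $f_i$. The observation time $W$ is independent of the diffusion and has law $f_W$ on $\mathcal W\subseteq[0,T]$. The snapshot $\mathcal O$ has likelihood $\prod_i g_i(X_i^{(W)})$. It is *noiseless* if each $g_i$ is the indicator of one state. No infection occurs after time $n-1$, so we assume $1\le T\le n$.

### C. Inference Problems

- **(P1) Source posteriors.** Compute $\mathbb P(\mathcal O)$ and all $\mathbb P(X_i^{(0)}=x,\mathcal O)$. The posteriors are their ratios.
- **(P2) Possible initial states.** List the pairs $(i,x)$ with $\mathbb P(X_i^{(0)}=x,\mathcal O)>0$.
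- **(P3) Expected spread.** For a given initial state and process $I$, compute $\sum_i\mathbb P(T_i^I\le T)$.

### D. Cost Model

*Time* refers to a word RAM with $O(\log n)$-bit words and rational parameters of $O(\log n)$ bits.

An *arithmetic algorithm* reads $G$, $T$ and $\mathcal W$, and for (P3) also the initial state and $I$. It writes a straight-line program over $+,-,\times$, with $O(\log n)$-bit rational constants, that computes the answer from the numerical parameters. Its *cost* is the time taken to write the program, which bounds the number of operations. Unnormalized BP on a tree is an arithmetic algorithm.

**Remark 1:** An arithmetic algorithm of polynomial cost $s$ lets us test its outputs for zero in randomized time $\tilde O(s)$. Indeed, the outputs here are rationals with polynomially many bits, by (2) below. For a large constant $c$, a random prime of $c\log n$ bits is unlikely to divide the numerator of any nonzero output or the denominator of any parameter or constant. We run the program modulo that prime.

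Randomized SETH [13] states that for every $\delta>0$ there is a $k$ such that $k$-SAT on $\nu$ variables has no bounded-error algorithm running in time $O(2^{(1-\delta)\nu})$.

## III. Joint Probability and Messages

### A. Writing the Joint Probability

Fix a set $L_0\subseteq[0,T]$ of bounded size, and let $g_i$ depend on the states of $i$ at these times. We will compute

$$Z=\mathbb E\prod_i g_i\big((X_i^{(\tau)})_{\tau\in L_0}\big).\tag{1}$$

For $L_0=\{w\}$, this is $\mathbb P(\mathcal O\mid W=w)$.

Put $N=T+1$ and record every infection time above $T$ as $N$. For $t\in[0,N]^\ell$, define

$$X_t(u)=\{I:t^I\le u\},\qquad \omega_i(t)=f_i(X_t(0))\,g_i\big((X_t(\tau))_{\tau\in L_0}\big),$$

$$e^I_{k\to i}(u,\tau;t)=\lambda_{k\to i}^{I\to X_t(u)\setminus\{I\}}\,\mathbb 1[u<\tau].$$

The last quantity does not depend on $t^I$. Given time vectors $(t_i)_{i\in V}$, let $\Pi_i^I(\tau)=\prod_{k\in\partial i}\big(1-e^I_{k\to i}(t_k^I,\tau;t_i)\big)$. The chain rule over time steps gives

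$$Z=\sum_{(t_i)}\prod_i\omega_i(t_i)\prod_I\Big(\Pi_i^I(t_i^I-1)-\mathbb 1[0<t_i^I<N]\,\Pi_i^I(t_i^I)\Big).\tag{2}$$

For $0<t_i^I<N$, the bracket says that all attempts before time $t_i^I-1$ fail and some attempt at that time succeeds. For $t_i^I=N$, it says that all attempts before time $T$ fail. For $t_i^I=0$, it equals 1. We treat (2) as a polynomial in the entries of $f$, $g$ and $\lambda$. Every identity in Sections III and IV holds for arbitrary values of these entries.

### B. Message Update Rules

A *label* is a pair $z=(t,s)$, where $s\in\{0,1\}^\ell$ chooses one term from each bracket. Set

$$\phi_i(z)=\omega_i(t)\prod_{I:s^I=1}\big(-\mathbb 1[0<t^I<N]\big),\qquad a^I_{k\to i}(u;z)=1-e^I_{k\to i}(u,t^I+s^I-1;t).$$

Then $Z$ is the sum over all labelings of $\prod_i\phi_i(z_i)\prod_{\{c,p\}\in E}\psi_{cp}$, where

$$\psi_{cp}=\prod_I a^I_{c\to p}(t_c^I;z_p)\,a^I_{p\to c}(t_p^I;z_c).$$

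Root the tree, and let $c$ be a child of $p$. For $\sigma\in\{+1,-1\}^\ell$ and $u\in[0,N]^\ell$, define $A_c(\sigma,u;z)=\prod_IA_c^I$ and $B_c(\sigma,u;z)=\prod_IB_c^I$ as follows.

| | $A_c^I$ | $B_c^I$ |
|---|---|---|
| $\sigma^I=+1$ | $\mathbb 1[u^I=t^I]$ | $a^I_{c\to p}(u^I;z)$ |
| $\sigma^I=-1$ | $a^I_{p\to c}(u^I;z)-1$ | $\mathbb 1[u^I=t^I]$ |

**Claim 1.** $\psi_{cp}=\sum_{\sigma,u}A_c(\sigma,u;z_c)B_c(\sigma,u;z_p)$.

*Proof:* The factor $a^I_{c\to p}$ differs from 1 only if $t_c^I<t_p^I$, and symmetrically for $a^I_{p\to c}$. One of the two therefore equals 1, so their product is $a^I_{c\to p}+(a^I_{p\to c}-1)$. Multiply over $I$. ∎

We can thus sum out the tree from the leaves upward, using

$$m_v(\sigma,u)=\sum_zA_v(\sigma,u;z)\,\phi_v(z)\prod_{k\text{ child of }v}\mu_k(z),\qquad \mu_k(z)=\sum_{\sigma,u}B_k(\sigma,u;z)\,m_k(\sigma,u).\tag{3}$$

Giving the root a dummy parent, we have $Z=\sum_um_{\rm root}((+1,\dots,+1),u)$.

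**Remark 2:** For fixed $z$, both $A_c^I$ and $B_c^I$ are step functions of $u^I$ with $O(1)$ steps. In particular, one value $\mu_k(z)$ is a linear combination of $O(1)$ sums of $m_k$ over boxes.

## IV. Inference Without Writing the Messages

### A. Short Branches See Only the Order of the Times

Call the elements of $L=L_0\cup\{0,N\}$ *landmarks*. For $t\in[0,N]^\ell$, consider the differences $t^I-t^J$ for $I\ne J$ and $t^I-\tau$ for $\tau\in L$. Let $\operatorname{gap}(t)$ be their smallest absolute value. Their signs partition $[0,N]^\ell$ into $O(1)$ *cells*, on each of which $\omega_i$ is constant. A cell is *open* if none of its signs is zero.

For $D\ge1$, only $O(DN^{\ell-1})$ vectors have gap at most $D$, and they can be listed in that time.

Let $h_k$ be the number of nodes on a longest downward path from $k$, and put $D_k=2h_k+1$.

**Claim 2.** For each non-root node $k$ and open cell $C$, there is a number $\mu_{k,C}$ such that $\mu_k(t,s)=\mu_{k,C}$ for all $s$ and all $t\in C$ with $\operatorname{gap}(t)>D_k$.

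*Proof:* Let $p$ be the parent of $k$, and write $h=h_k$. Expand (3) over the subtree of $k$ and sum out its variables $s_j$. This writes $\mu_k(t,s)$ as a sum over the time vectors $t_j$ of the subtree. Each term is the product of the subtree's factors in (2), with $t_p=t$, and of $\prod_Ia^I_{k\to p}(t_k^I;(t,s))$.

If $0<t_j^I<N$, the bracket in (2) vanishes unless a neighbor of $j$ has $I$-time $t_j^I-1$. Following such neighbors gives a simple path that ends at $p$ or at a subtree node with $I$-time 0. We may therefore restrict the sum to

$$t_j^I\in[0,2h]\ \cup\ [t^I+1,t^I+h]\ \cup\ \{N\}.\tag{4}$$

Suppose $\operatorname{gap}(t)>2h+1$. Then (4) excludes $t_k^I=t^I-1$, which is the only value at which $a^I_{k\to p}$ depends on $s^I$. So $\mu_k(t,s)$ does not depend on $s$.

Moreover, the windows $[0,2h]$, $[t^I,t^I+h]$ for $I\in[\ell]$, and $\{N\}$ are at distance at least 2 from one another. No window $[t^I,t^I+h]$ contains a landmark.

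Let $\tilde t\in C$ also have gap above $2h+1$. Translate the values in the middle part of (4) by $\tilde t^I-t^I$. This is a bijection between the two ranges of summation, and it preserves the order of the windows and landmarks. It therefore preserves every comparison $x<y$ or $x<y-1$ between two times, and the order of every time relative to every landmark. These comparisons determine each term. ∎

### B. Passing a Message Along a Long Path

For each node $v$, call one child $c$ of greatest height *heavy* and the other children *light*. Give each leaf a dummy heavy child whose message is the point mass at $\sigma=(+1,\dots,+1)$, $u=(N,\dots,N)$. For this child $\mu_c\equiv1$, so (3) is unchanged.

A *box term* is a linear map

$$m\mapsto\xi\Big(\sum_{u\in P}m(\sigma,u)\Big)\mathbb 1_{\{\sigma'\}\times P'},$$

where $\xi$ is a scalar and $P,P'$ are boxes.

**Claim 3.** Let $c$ be the heavy child of $v$, and let $H_v=1+\sum_kh_k$, summed over the light children of $v$. Then $m_v$ equals $\Lambda m_c$ plus $O(H_vN^{\ell-1})$ box terms applied to $m_c$. Here, for certain scalars $\rho_{\sigma,C}$,

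$$(\Lambda m)(\sigma,u+\sigma)=\rho_{\sigma,C}\,m(\sigma,u)\qquad\text{if }u\in C\text{ and }\operatorname{gap}(u)>2,$$

and $\Lambda m$ vanishes elsewhere. The scalars and box terms can be listed using $\tilde O(H_vN^{\ell-1})$ operations and evaluations of the light children's $\mu_k$.

*Proof:* Let $\Phi(z)=\phi_v(z)\prod_{k\text{ light}}\mu_k(z)$. By (3), the map $m_c\mapsto m_v$ has kernel

$$K(\sigma',u';\sigma,u)=\sum_z\Phi(z)\,A_v(\sigma',u';z)\,B_c(\sigma,u;z).$$

*Step 1: Removing the light children.* Let $D$ be the maximum of 2 and the light children's $D_k$. For an open cell $C$, put $\Phi_C=\omega_v(C)\prod_{k\text{ light}}\mu_{k,C}$.

To find $\mu_{k,C}$, evaluate $\mu_k$ at one point of $C$ with gap above $D_k$. Such a point, if it exists, is found by placing the coordinates greedily in increasing order. If there is none, put $\mu_{k,C}=0$.

Define $\bar\Phi(t,s)=(-1)^{\sum_Is^I}\Phi_C$ when $t$ lies in an open cell $C$, and $\bar\Phi=0$ otherwise. By Claim 2, $\Phi-\bar\Phi$ vanishes whenever the gap exceeds $D$. By Remark 2, it contributes $O(DN^{\ell-1})$ box terms to $K$.

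To compute $\Phi(t,s)$, evaluate $\mu_k$ only for children with $D_k\ge\operatorname{gap}(t)$. The others contribute a product of the numbers $\mu_{k,C}$, which we precompute for every suffix of the children sorted by decreasing height. Child $k$ is then evaluated $O(h_kN^{\ell-1})$ times.

*Step 2: Summing over $s$.* It remains to treat $\Phi_CK_C$ for each open cell $C$, where

$$K_C=\sum_{t\in C}\prod_I\chi^I,\qquad \chi^I=\sum_{s^I\in\{0,1\}}(-1)^{s^I}A_v^IB_c^I.$$

Let $p$ be the parent of $v$, and put

$$F^I(\tau)=\big(1-e^I_{c\to v}(u^I,\tau;t)\big)\,e^I_{p\to v}(u'^I,\tau;t).$$

Substituting the definitions gives four cases.

| $(\sigma^I,\sigma'^I)$ | $\chi^I$ |
|---|---|
| $(+1,+1)$ | $\lambda_{c\to v}^{I\to X_t(t^I-1)}\,\mathbb 1[u^I+1=t^I=u'^I]$ |
| $(-1,-1)$ | $\lambda_{p\to v}^{I\to X_t(t^I-1)}\,\mathbb 1[u^I=t^I=u'^I+1]$ |
| $(-1,+1)$ | $0$ |
| $(+1,-1)$ | $F^I(t^I)-F^I(t^I-1)$ |

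We say that $I$ *passes* in the first two cases and *meets* in the last. The set $X_t(t^I-1)$ is determined by $C$. Fix $\sigma,\sigma'$ such that the third case does not occur.

*Step 3: Some process meets.* Among the processes that meet, let $I$ be the last in the order prescribed by $C$. Fix the other $\ell-1$ coordinates of $t$. Then $t^I$ ranges over an interval $[x,y]$, which we may assume is nonempty.

No factor $\chi^J$ with $J\ne I$ varies over this interval. This is clear if $J$ passes. If $J$ meets, then $\chi^J$ involves $X_t(\cdot)$ only at times below $t^J$. Since $t^J<t^I$, these states never contain $I$.

The function $F^I$ does not depend on $t^I$ either. The sum over $t^I$ therefore telescopes to

$$\big(F^I(y)-F^I(x-1)\big)\prod_{J\ne I}\chi^J.$$

This is a sum of $O(1)$ box terms. There are $O(N^{\ell-1})$ choices of the fixed coordinates.

*Step 4: Every process passes.* Now $\sigma'=\sigma$. The kernel is a constant, depending on $\sigma$ and $C$, times

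$$\mathbb 1[u'=u+\sigma]\;\mathbb 1[\max(u,u')\in C],$$

with the maximum taken coordinatewise. If $\operatorname{gap}(u)>2$, then $u$, $u'$ and $\max(u,u')$ lie in the same cell. These entries form $\Lambda$. Each of the other $O(N^{\ell-1})$ entries is a box term with one-point boxes. ∎

### B. Storing a Message

A *zone* is a set

$$P(b)=\{u\in\mathbb Z^\ell:u^I-u^J\le b_{IJ}\text{ for all distinct }I,J\in[0,\ell]\},$$

where $u^0=0$ and the $b_{IJ}$ are integers of magnitude $O(n)$. Boxes, cells and their intersections are zones.

**Claim 4.** A function on $\mathbb Z^\ell$, initially zero, can be maintained under the following operations at cost $\tilde O(1)$ each:

- add a constant on a zone;
- return the sum over a zone;
- multiply the function by a scalar;
- translate the function, provided the accumulated translation is $O(n)$.

The structure uses no division and never branches on the stored values.

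The proof is in the Appendix.

### C. The Algorithm

We store a message $m$ in $O(1)$ such structures, one for each function $m(\sigma,\cdot)\mathbb 1_C$. A box sum of $m$ then costs $\tilde O(1)$. By Remark 2, so does one value of $\mu$.

**Algorithm 1.** Visit the nodes $v$ from the leaves upward. Convert the structures of the heavy child $c$ into those of $v$ as follows.

1. List the scalars and box terms of Claim 3, and compute the required box sums of $m_c$.
2. Read and subtract every entry $m_c(\sigma,u)$ with $\operatorname{gap}(u)\le2$.
3. For each $\sigma$ and open cell $C$, multiply the structure by $\rho_{\sigma,C}$ and translate it by $\sigma$.
4. Add the output of each box term, intersected with each cell.

After line 2, the structures of the non-open cells hold the zero function, and each remaining entry stays in its cell under line 3. Lines 2 and 3 thus produce $\Lambda m_c$, and line 4 produces $m_v$.

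**Proposition 1.** Fix $\ell\ge1$. On forests with independent initial states:

a) (P1) has an arithmetic algorithm of cost $\tilde O(nT^{\ell-1}|\mathcal W|)$;

b) (P2) can be solved with bounded error in time $\tilde O(nT^{\ell-1}|\mathcal W|)$;

c) (P3) has an arithmetic algorithm of cost $\tilde O(nT^{\ell-1})$.

*Proof:* Node $v$ costs $\tilde O(H_vN^{\ell-1})$. Following heavy children from a light child $k$ gives a path of $h_k$ nodes, and these paths are disjoint. Hence $\sum_vH_v\le2n$. Algorithm 1 therefore writes a straight-line program for $Z$ at cost $\tilde O(nT^{\ell-1})$.

By the Baur–Strassen theorem [10], a straight-line program for a polynomial can be extended in linear time to one that also computes all its first partial derivatives. The polynomial (2) is linear in each $f_i$. For $L_0=\{w\}$, it follows that

$$f_i(x)\,\frac{\partial Z}{\partial f_i(x)}=\mathbb P(X_i^{(0)}=x,\mathcal O\mid W=w).$$

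Summing against $f_W$ proves a), and Remark 1 gives b). For c), take $L_0=\{T\}$. At $g\equiv1$, the derivative $\partial Z/\partial g_i(x)$ equals $\mathbb P(X_i^{(T)}=x)$. ∎

## V. Lower Bounds

Fix $\ell\ge2$ and rationals $\theta\in(0,1]$ and $\kappa\in[0,1]$. Take a $k$-CNF formula with $\nu$ variables and $m=2^{o(\nu)}$ clauses. After adding $O(1)$ unused variables, split the variables into:

- an *outer block* with $R=M^{1/\theta-1}$ assignments;
- a *clock block* with $Q=M^\kappa$ assignments, indexed by $[Q]$;
- blocks $1,\dots,\ell$ with $M\ge4$ assignments each, indexed by $[M]$.

Thus $RQM^\ell=O(2^\nu)$. Our trees will have $T=7M$, $|\mathcal W|=Q$ and $RM\le n=O(mRM)$, so

$$T=n^{\theta+o(1)},\qquad|\mathcal W|=T^{\kappa+o(1)},\qquad nT^{\ell-1}|\mathcal W|=2^{\nu+o(\nu)}.\tag{5}$$

They can be built in time $2^{\nu+o(\nu)}/M$, where $M=2^{\Omega(\nu)}$ with a constant independent of $k$. Deciding satisfiability from them in time $O((nT^{\ell-1}|\mathcal W|)^{1-\epsilon})$ would therefore refute SETH.

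### A. Timers and Checkers

Unspecified transmission probabilities are 0, and unspecified initial states are $\emptyset$.

For a finite nonempty $S\subseteq\{2,3,\dots\}$, an *$(I,S)$-timer* at $v$ is a path $v=v_0,v_1,\dots,v_{\max S-1}$ that carries $I$ toward $v$ with probability 1. For each $d\in S$, a leaf with initial state $\{I\}$ is attached to $v_{d-1}$. It transmits with probability $\gamma_d=1/2$, except that $\gamma_{\max S}=1$.

The timer *fires at $d$* if $d$ is the smallest index whose leaf succeeds. Its attempt on $v$ is then made at time $d-1$. Every $d\in S$ is possible. All its new nodes are infected by time $\max S$, and they are observed in state $\{I\}$.

An *$(I,S)$-checker* at $v$ is a path $v,y',y$ together with a $(J,S+2)$-timer at $y$, for some $J\ne I$. Process $I$ crosses $v\to y'$ surely. The attempt from $y'$ on $y$ and the timer's attempt on $y$ each succeed exactly when $y$ is in state $\emptyset$. We observe $y'$ in state $\{I\}$ and $y$ in state $\{I,J\}$.

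These observations force the two attempts to be simultaneous. For $W\ge\max S+2$, they are therefore possible exactly when $T_v^I\in S$. A checker does not affect $v$.

### B. Backward Inference

Let $W$ be uniform on $6M+[Q]$, and write $W=6M+q$. The value $q$ encodes the clock block.

*1) Hubs:* For each outer assignment $r$, create a hub, observed in state $[\ell]$. Give it an $(I,2M+[M])$-timer for each $I$, with the extra value $4M$ when $I=1$. Firing at $2M+y_I$ encodes assignment $y_I$ of block $I$. The hub is *idle* if its first timer fires at $4M$.

*2) Clocks:* A clock is a path $b_0,\dots,b_{5M+1}$ that carries process 1 surely away from $b_0$, with a $(1,M+[Q])$-timer at $b_0$. The last node is observed in state $\emptyset$ and the others in state $\{1\}$. This occurs exactly when $T^1_{b_0}=W-5M=M+q$.

*3) Clause nodes:* For each $r$ and each clause not satisfied by $r$, attach a node $c$ to hub $r$ and observe it in state $[\ell]$. It has three kinds of input.

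- Each process crosses from the hub to $c$ with probability $1/2$.
- Process 1 crosses with probability $1/2$ from node $b_0$ of a private clock.
- Each process $I$ has a backup $(I,\{5M\})$-timer at $c$. The backup attempt of process 1 succeeds exactly when the state of $c$ is nonempty.

For each $I$, attach an $(I,S_I)$-checker to $c$. The set $S_I$ contains $5M$, and it contains $2M+y+1$ for each assignment $y$ of block $I$ that satisfies the clause. The set $S_1$ also contains $4M+1$, and $M+q'+1$ for each clock assignment $q'$ that satisfies the clause.

All infections outside the clock paths occur by time $5M+2<W$.

**Claim 5.** Fix $q$ and the infection times of the hub. The observations at $c$ and in its clock, timers and checkers are possible if and only if the hub is idle or one of $q,y_1,\dots,y_\ell$ satisfies the clause.

*Proof:* Suppose the condition holds. Let the corresponding probability-$1/2$ attempt on $c$ succeed, and let the others fail. One process $I$ then arrives at a time in $S_I$ that is at most $4M+1$. The state of $c$ is nonempty at time $5M-1$, so all other processes arrive at time $5M$. Every checker can be satisfied.

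Conversely, suppose the observations occur. If all the probability-$1/2$ attempts on $c$ had failed, the backup attempt of process 1 would have failed too. Hence $T_c^I<5M$ for some $I$, and the checker gives $T_c^I\in S_I$. This time is $M+q+1$, $2M+y_I+1$ or $4M+1$. The three ranges are disjoint, so the definition of $S_I$ gives the condition. ∎

*4) The root:* Join all hubs to a node $o$, which receives process 1 from them surely. Its initial state is $\{2\}$ or $\{1,2\}$, each with probability $1/2$, and it is observed in state $\{1,2\}$. Attach a $(1,\{0\}\cup(2M+1+[M]))$-checker to $o$.

Let $n_0$ be the number of nodes so far. Attach $(\ell+2)n_0$ leaves to $o$, observed in state $\{1,2\}$. Each leaf receives process 2 surely. It receives process 1 with probability $1/2$ in state $\emptyset$, and with probability 1 otherwise.

**Proposition 2.** Assume randomized SETH. Fix $\ell\ge2$, $\epsilon>0$ and $\theta,\kappa$ as above. On trees with $T=n^{\theta+o(1)}$ and $|\mathcal W|=T^{\kappa+o(1)}$, the bound $O((nT^{\ell-1}|\mathcal W|)^{1-\epsilon})$ is unattainable for:

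a) the cost of an arithmetic algorithm for (P1);

b) the time of a bounded-error algorithm for (P2);

c) the time of a bounded-error algorithm that estimates one given posterior $\mathbb P(X_o^{(0)}=x\mid\mathcal O)$ to within $1/3$.

This holds even if the snapshot is noiseless, all transmission probabilities lie in $\{0,\frac12,1\}$, and only one node has an uncertain initial state.

*Proof:* The snapshot is always possible: let $o$ start in state $\{1,2\}$ and let every hub be idle.

If $o$ starts in state $\{2\}$, its checker requires a non-idle hub. Given $q$ and the hub times, the clause gadgets use independent randomness. By Claim 5, hub $r$ can be non-idle exactly when $(r,q)$ extends to a satisfying assignment, while any hub can be idle. Thus $\mathbb P(X_o^{(0)}=\{2\},\mathcal O)>0$ if and only if the formula is satisfiable. With (5), this proves b). Remark 1 then proves a).

For c), the posterior of $\{2\}$ is 0 if the formula is unsatisfiable. Suppose it is satisfiable. Apart from the last leaves, the outcome is determined by $W$ and at most $\ell n_0$ fair coins. If $o$ starts in state $\{2\}$, those leaves match their observations surely. Since $Q\le2^{n_0}$,

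$$\mathbb P(X_o^{(0)}=\{2\},\mathcal O)\ge2^{-(\ell+1)n_0}.$$

If $o$ starts in state $\{1,2\}$, each leaf matches with probability $1/2$, so

$$\mathbb P(X_o^{(0)}=\{1,2\},\mathcal O)\le2^{-(\ell+2)n_0}.$$

The posterior of $\{2\}$ is therefore at least $1-2^{-n_0}$. ∎

### C. Forward Inference

Here there is no snapshot to enforce the clauses, so we use cancellation. A straight-line program that is correct for all transmission probabilities in $[0,1]$ computes the spread as a polynomial. We may therefore evaluate it outside $[0,1]$.

**Proposition 3.** Assume randomized SETH. Fix $\ell\ge2$, $\epsilon>0$ and a rational $\theta\in(0,1]$. No arithmetic algorithm solves (P3) at cost $O((nT^{\ell-1})^{1-\epsilon})$ on trees with $T=n^{\theta+o(1)}$.

*Proof:* Take $\kappa=0$, and index the assignments of each block $I$ by residues modulo $M$. Create one hub for each outer assignment $r$, and join the hubs into a path by edges that never transmit. For each $J\ge2$, give each hub a $(J,\{2,4,\dots,2M\})$-timer, and write its firing time as $2b_J$.

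Fix $r$ and a clause. For $x\ge1$, let $q_I(x)=2$ if assignment $x\bmod M$ of block $I$ satisfies the clause, or if $I=1$ and $r$ satisfies it. Otherwise let $q_I(x)=1$, and put $q_I(0)=1$. Attach a $(1,[4M+3,6M+2])$-timer to hub $r$, with path $v_0,v_1,\dots$, modified as follows.

- Each $J\ge2$ travels surely from the hub to $v_{3M}$.
- For $1\le x\le3M$, process 1 crosses $v_{x+1}\to v_x$ with parameter $\prod_{J\in\mathcal J}q_J(x)/q_J(x-1)$, where $\mathcal J$ is the state of $v_x$. It crosses $v_1\to v_0$ with parameter $1/2$.
- For $a\in2M+[M]$, set $\gamma_{2a+1}=2q_1(a)$ and $1-\gamma_{2a+2}=1/(1-2q_1(a))$.

For genuine probabilities, the clause timers act independently given $b=(b_2,\dots,b_\ell)$. Hence

$$\mathbb P(T^1_{\rm hub}>d\mid b)=\prod_{\rm clauses}\Big(1-\sum_{d'\le d}\pi(d')\,\eta(d',b)\Big).\tag{6}$$

Here $\pi(d')=\gamma_{d'}\prod_{d''<d'}(1-\gamma_{d''})$ is the weight of firing at $d'$, and $\eta(d',b)$ is the product of the transmission parameters met on the way to the hub. Identity (6) is polynomial, so it holds at our parameter values too.

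At these values, $\pi(2a+1)=2q_1(a)=-\pi(2a+2)$. After a firing at $d'\in\{2a+1,2a+2\}$, the attempt on $v_x$ is made at time $d'-x-1$. Process $J$ is then present exactly when $2b_J+x\le d'-x-1$, that is, when $x\le a-b_J$. Since $1\le a-b_J<3M$, the product telescopes to

$$\eta(d',b)=\tfrac12\prod_{J\ge2}q_J(a-b_J).$$

The terms for $2a+1$ and $2a+2$ thus cancel. So (6) equals 1, except at $d=2a+1$, where it equals

$$Y(r,a,b)=\prod_{\rm clauses}\Big(1-q_1(a)\prod_{J\ge2}q_J(a-b_J)\Big).$$

A factor of $Y$ is zero if the assignment $(r,a,a-b_2,\dots,a-b_\ell)$ falsifies its clause, and negative otherwise. All nonzero values of $Y$ therefore have sign $(-1)^m$.

Finally, attach to each hub a tail of $T=7M$ nodes that carries process 1 surely. Evaluate the spread of process 1 twice, with the first edge of every tail open and then closed. The difference is

$$\sum_r\sum_{d=0}^{T-1}\mathbb P(T^1_{{\rm hub}\ r}\le d)=RM-\sum_{r,a,b}\mathbb P(b)\,Y(r,a,b).$$

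Every assignment occurs in the last sum, and every $\mathbb P(b)$ is positive. The difference therefore equals $RM$ exactly when the formula is unsatisfiable. We test this as in Remark 1 and apply (5). ∎

### D. Size of a Single Message

**Proposition 4.** Let $\ell\ge2$, and let $Q\le M$ be powers of two with $M\ge4$. There is a family of trees with $T=7M$, $|\mathcal W|=Q$ and $n=O(QM^{\ell+1})$, each with a marked edge, for which the following holds. Two parties who each know one side of that edge must exchange $\Omega(T^\ell|\mathcal W|)$ bits to estimate a given initial-state posterior to within $1/3$ with bounded error.

*Proof:* Deciding with bounded error whether two privately held subsets of a $U$-element set intersect requires $\Omega(U)$ bits [14]. Let the parties hold subsets of $[Q]\times[M]^\ell$. For each assignment outside its subset, a party writes a clause that excludes only that assignment. The combined formula is satisfiable exactly when the subsets intersect.

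Use the construction of Section V-B with $R=1$. Attach the second party's clause nodes to a relay, which receives every process from the hub surely and is observed in state $[\ell]$. In that party's checker sets, increase the values that come from the hub by one. Claim 5 still holds, because the ranges remain disjoint and $4M+2<5M$.

Choose the number of root leaves using the largest possible $n_0$, and mark the edge from the hub to the relay. As in Proposition 2, the posterior at $o$ decides satisfiability. ∎

## VI. Discussion

### A. The Truncated Model

Algorithm 2 of [1] conditions on all cascades ending by a time $T_{max}$. To reproduce its posteriors, take $T=T_{max}+1$ and merge all later observation times into $T$. Then add $T_{max}$ and $T$ to $L_0$, and multiply $g_i$ by $\mathbb 1[X_i^{(T_{max})}=X_i^{(T)}]$. The cost bounds are unchanged. The choice $T=n$ needs no conditioning. For two processes it gives $\tilde O(n^3)$ operations in place of order $n^6$.

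### B. Infection Times

Adding a deadline $\tau$ to $L_0$ and differentiating in $g_i$ gives $\mathbb P(T_i^I\le\tau,\mathcal O)$ for all $i$ and $I$, within the bound of Proposition 1a). All deadlines together cost another factor $T$. For two processes this is $\tilde O(nT^3)$, which still improves on [1]. We have not shown that this extra factor is necessary.

### C. Precision and Constants

Parts a) and c) of Proposition 1 count arithmetic operations. Algorithm 1 subtracts, exact values can be long, and we make no claim about floating-point stability. In particular, we do not match Proposition 2c) in word-RAM time. The problem whose time complexity is matched is (P2). We have not tried to reduce the logarithmic factors, which may be large.

## VII. Conclusion

On forests with independent initial states, exact source inference for $\ell$ interacting cascades takes $\tilde O(nT^{\ell-1}|\mathcal W|)$ arithmetic operations, and the exact spread takes $\tilde O(nT^{\ell-1})$. For $\ell\ge2$, randomized SETH rules out a polynomial improvement of either bound by arithmetic algorithms. Two questions remain open: whether a numerically stable algorithm achieves the same bounds, and what the full table of infection-time posteriors costs.

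## Appendix: Proof of Claim 4

We write $|P(b)\cap P(b')|$ as an inner product of two sparse vectors, one depending on $b$ and the other on $b'$.

*Eliminating the coordinates.* Call an expression *simple* if it is a polynomial in $(u,b,b')$ with rational coefficients, multiplied by the indicator of a system of inequalities $u^I-u^J\le y(b,b')$. Each $y$ is an integer affine form, and $I=J$ is allowed. We require the system to bound each remaining coordinate above and below relative to $u^0=0$. The indicator of $P(b)\cap P(b')$ is simple.

Consider summing a simple expression over one coordinate. Its lower and upper bounds have the form $u^J+y(b,b')$. Split into cases according to the largest lower bound and the smallest upper bound, breaking ties by position, and require the former to be at most the latter. These conditions are inequalities of the permitted kind. In each case, the power-sum formulas give a polynomial in the two bounds and the other variables. The result is a sum of $O(1)$ simple expressions.

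After $\ell$ eliminations, expand the polynomials into monomials. Then $|P(b)\cap P(b')|$ is a sum of $O(1)$ terms

$$p(b)\,p'(b')\prod_{j=1}^{d}\mathbb 1[y_j(b)\le y'_j(b')],$$

where $d=O(1)$, the functions $p,p'$ are monomials with rational coefficients, and $y_j,y'_j$ are integer affine forms. This formula depends only on $\ell$.

*Separating the inequalities.* Add a common offset so that all values of the forms lie in $[0,O(n)]$. Let $\mathcal D(y')$ be the partition of $[0,y']$ into maximal dyadic intervals. Then

$$\mathbb 1[y\le y']=\sum_{\Delta\text{ dyadic}}\mathbb 1[y\in\Delta]\;\mathbb 1[\Delta\in\mathcal D(y')],$$

where $\Delta$ ranges over dyadic intervals of length $O(n)$. Each factor is nonzero for only $O(\log n)$ intervals. Multiplying out gives

$$|P(b)\cap P(b')|=\langle U(b),U'(b')\rangle.$$

Both vectors have $O(\log n)$-bit indices and $\tilde O(1)$ nonzero entries, which can be listed in time $\tilde O(1)$.

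*The structure.* Represent the function $\sum_j\xi_j\mathbb 1_{P(b_j)}$ by the vector $\Xi=\sum_j\xi_jU(b_j)$. Adding a constant on a zone changes $\tilde O(1)$ entries of $\Xi$. The sum over $P(b')$ is $\langle\Xi,U'(b')\rangle$, which reads $\tilde O(1)$ entries.

Store $\Xi$ in a binary trie with a multiplier at every node. An entry equals its leaf value times the multipliers on its path. Before accessing an entry, push the multipliers down along that path and create any missing nodes. This costs $O(\log n)$.

To multiply the function by a scalar, change the multiplier at the root. To translate it, update a stored offset, which is subtracted from the zone in every later operation. No step divides or branches on a stored value. ∎
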